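# COMPLETENESS OF THE FIRST ORDER NECESSARY CONDITIONS IN THE BOLZA PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Bolza problem with $C^1$ data and continuous controls, Janković added an equation for the Hamiltonian to the multiplier rule. We ask whether the values and first derivatives of the data along a process can yield any further necessary condition. They cannot: every process satisfying his conditions is the unique global solution of a problem with the same values and first derivatives along it.

We then consider bounded measurable controls, with a fixed time interval, regular constraints, and optimality in a neighbourhood of the closed graph. Here there is a further condition, which the maximum principle does not imply: rearranging a short arc of the extremal cannot, to leading order, increase its symplectic area. We again obtain a complete list, provided that at each time the velocities corresponding to the limit values of the control are affinely independent. This proviso cannot be dropped.

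*AMS Subject Classification (2020):* 49K15, 49K05.
*Key Words:* Bolza problem, DuBois-Reymond equation, broken extremals, chattering, symplectic area.

## 1. Introduction

We first recall the problem and the theorem of [1]. Then we say what it means for a list of necessary conditions to be complete, and state the results.

Let $V\subset\mathbb R\times\mathbb R^n\times\mathbb R^r$ and $W\subset(\mathbb R\times\mathbb R^n)^2$ be open, and let $f:V\to\mathbb R^n$, $L:V\to\mathbb R^{m+1}$, $l:W\to\mathbb R^{m+1}$ be of class $C^1$. A process consists of an interval $[t_0,t_1]$, a $C^1$ function $x$ and a continuous function $u$ on it, with $z(t)=(t,x(t),u(t))\in V$ and $q=(t_0,x(t_0),t_1,x(t_1))\in W$. Put
$$B=(B_0,\dots,B_m)=\int_{t_0}^{t_1}L(z(t))\,dt+l(q).$$
The problem is
$$B_0\to\inf;\qquad B_i\le0\ \ (1\le i\le k),\qquad B_i=0\ \ (k<i\le m),\qquad \dot x=f(t,x,u).$$

A hat denotes evaluation along a fixed admissible process, defined on $I=[\hat t_0,\hat t_1]$. This process is *weakly optimal* if it minimizes $B_0$ among the admissible processes whose end times are close to $\hat t_0,\hat t_1$ and for which $(x,u)$ is uniformly close to $(\hat x,\hat u)$ on the common interval.

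Let $H=pf-\lambda L$ and $h=\lambda l$. Janković [1] proved that for a weakly optimal process there are $\lambda\ne0$ and a $C^1$ function $p$ such that
$$
\begin{array}{lll}
(1)\ \lambda_i\ge0,\ 0\le i\le k; & (4)\ \dot p=-\hat H_x; & (7)\ p(\hat t_1)=-\hat h_{x_1};\\
(2)\ \lambda_i\hat B_i=0,\ 1\le i\le k;\quad & (5)\ d\hat H/dt=\hat H_t;\quad & (8)\ \hat H(\hat t_0)=-\hat h_{t_0};\\
(3)\ \hat H_u=0; & (6)\ p(\hat t_0)=\hat h_{x_0}; & (9)\ \hat H(\hat t_1)=\hat h_{t_1}.
\end{array}
$$
Equation (5) is his addition to the list in [2, §4.1]. Is there a tenth condition?

Let $\Gamma=\hat z(I)$. We call a problem with $C^1$ data $\tilde f,\tilde L,\tilde l$ *tangent* to the given one if $\tilde f-f$ and $\tilde L-L$ vanish on $\Gamma$ together with their first derivatives, and $\tilde l-l$ does so at $\hat q$. A condition that uses only values and first derivatives along the process cannot distinguish tangent problems. The strongest necessary condition of this kind is therefore that the process be optimal in some tangent problem. A list of conditions is *complete* if it is equivalent to this property.

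**Theorem 1.** *For an admissible process with continuous control the following are equivalent:*

(a) *conditions* (1)–(9) *hold for some $\lambda\ne0$ and $p$;*

(b) *the process is weakly optimal in some tangent problem;*

(c) *it is the unique global solution of some tangent problem with $\tilde f=f$.*

*If $\lambda_0>0$, only $L_0$ and $l_0$ have to be changed in* (c).

For discontinuous controls the answer is different. Fix the interval $I$. A process will now be a pair of a Lipschitz function $x$ and a measurable function $u$ such that $z(t)$ lies almost everywhere in a compact subset of $V$. Let $\Gamma$ be the smallest closed set containing $\hat z(t)$ for almost all $t$, and let $d(z)=\operatorname{dist}(z,\Gamma)$. The set of limit values of the control at time $t$ is
$$U(t)=\{u:(t,\hat x(t),u)\in\Gamma\}.$$
Tangent problems are defined as before.

A uniformly small variation cannot move a jump of the control, so we use neighbourhoods of $\Gamma$ instead. The process is *$\Gamma$-optimal* if, for some $\varepsilon>0$, it minimizes $B_0$ among the admissible processes with $d(z(t))<\varepsilon$ almost everywhere. Every strong local minimum is $\Gamma$-optimal. For continuous $\hat u$ these neighbourhoods are equivalent to the uniform ones.

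The process is *regular* if the active constraints, as functions of $(x(\hat t_0),u)\in\mathbb R^n\times L_\infty$, have linearly independent derivatives. This property is shared by all tangent problems.

Conditions (8) and (9) now disappear, and (3) and (4) are understood almost everywhere. Condition (5) means that $\hat H$ has a Lipschitz representative, which we always use, with derivative $\hat H_t$. We thus obtain a Lipschitz curve
$$\gamma(t)=(X(t),P(t)),\qquad X=(t,\hat x),\quad P=(-\hat H,p),$$
in the space with the symplectic form $\sigma((X,P),(X',P'))=PX'-P'X$.

Let $I_0$ be the set of interior points $s\in I$ at which $\gamma$ is differentiable, $\hat z(s)\in\Gamma$, $\hat H(s)=H(\hat z(s),p(s))$, and the state equation and (3)–(5) hold. It has full measure. For $s\in I_0$ put
$$e(s,t)=\sigma(\dot\gamma(s),\gamma(t)-\gamma(s)).$$
A *rearrangement* of $[a,b]\subset I$ is a measure preserving map $\pi:[a,b]\to[a,b]$. The number
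$$A(\pi)=\frac12\iint_{a<s<t<b}\sigma(\dot\gamma(\pi s),\dot\gamma(\pi t))\,ds\,dt$$
is the symplectic area between the arc with velocity $\dot\gamma\circ\pi$ and its chord. We introduce two more conditions, in which the remainders are uniform in all the variables:
$$e(s,t)\ge-o(|t-s|)\qquad(s\in I_0,\ t\in I);\tag{10}$$
$$A(\pi)\le A(\mathrm{id})+o((b-a)^2).\tag{11}$$

**Theorem 2.** *Consider a regular admissible process with measurable control on a fixed interval.*

(a) *If it is $\Gamma$-optimal in some tangent problem, then* (1)–(7), (10) *and* (11) *hold for some $\lambda,p$ with $\lambda_0=1$.*

(b) *Conversely, suppose that these conditions hold and that*

(S) *for every $t\in I$ the vectors $f(t,\hat x(t),u)$, $u\in U(t)$, are distinct and affinely independent.*

*Then the process is the unique global solution of a tangent problem which differs from the given one only in $L_0$ and $l_0$.*

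(c) *If every $U(t)$ has at most two points,* (11) *may be omitted in* (b). *If $\hat u$ has one-sided limits everywhere,* (10) *is equivalent to $\sigma(\dot\gamma(t-),\dot\gamma(t+))\ge0$ at every jump.*

*Remark.* Hypothesis (S) places no restriction on the switching times, so chattering on arbitrary measurable sets is allowed. Condition (10) is the part of the maximum condition that first derivatives on $\Gamma$ can detect. In section 4 we show that (11) does not follow even from the full maximum principle, and that (b) is false without (S). We do not determine the complete list when (S) fails.

Later work on equation (5), such as [3] and [4], has mainly weakened the assumptions under which it is necessary. The closest converse known to us is finite dimensional: every regular normal to a set is the gradient of a smooth function attaining its maximum over the set at that point [5, Theorem 6.11]. Its direct analogue would add a penalty $o(|x-\hat x(t)|+|u-\hat u(t)|)$. Such a penalty need not be differentiable in $t$, or even continuous if $\hat u$ jumps.

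For Theorem 1 we combine this idea with the verification method of Carathéodory and Krotov [6]. A related description of minimizable Lagrangians by exact and nonnegative terms is given in [7]. Neighbourhoods of the closed graph and the inequality in Theorem 2(c) belong to the theory of broken extremals, see [8]; what is new here is the converse. For smooth data, variations producing Lie brackets are standard [9], and symplectic areas enter the second variation of bang-bang controls in [10]. We know of no earlier statement of (11) for $C^1$ data and measurable controls, or of the completeness assertions.

## 2. Proof of Theorem 1

The following two lemmas are used in both proofs.

**Lemma 1.** *Let $\Gamma$ be a nonempty compact subset of an open set $\Omega$ in a Euclidean space, and let $d$ be the distance to $\Gamma$. Let $g:\Omega\to\mathbb R$ be locally bounded, and suppose that for every $\varepsilon>0$ we have $g\le\varepsilon d$ in a neighbourhood of $\Gamma$. Then there is $\Phi\in C^1(\Omega)$ with $\Phi=0$ and $\Phi'=0$ on $\Gamma$, and $\Phi\ge g^++d^2$ on $\Omega$.*

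*Proof.* Take a Whitney partition of unity $(\varphi_Q)$ on $\Omega\setminus\Gamma$ [11, Ch. VI]. The supports $Q$ are cubes of bounded overlap, their diameters are comparable to their distances from the complement of $\Omega\setminus\Gamma$, and $|\varphi_Q'|\le C/\operatorname{diam}Q$. Put $\Phi=\sum_Q\varphi_Q\sup_Q(g^++d^2)$ off $\Gamma$, and $\Phi=0$ on $\Gamma$. Near $\Gamma$ the diameter of $Q$ is comparable to $d$ on $Q$. Hence $\Phi=o(d)$ and $\Phi'=o(1)$. $\square$

Let $\lambda,p$ satisfy (1)–(9), or (1)–(7) if the interval is fixed. In the first case extend $\gamma$ affinely to a $C^1$ curve on $\mathbb R$. For $z=(t,x,u)$ put
$$\xi=x-\hat x(t),\qquad G(z)=\hat H(t)-H(z,p(t)),\qquad R(z)=G(z)-\dot p(t)\xi .$$

**Lemma 2.** *There is a continuous function $\rho(q)=o(|q-\hat q|)$ such that every process satisfying $\dot x=f$ has*
$$\lambda(B-\hat B)=\int_{t_0}^{t_1}R(z(t))\,dt+\rho(q).\tag{12}$$
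*Moreover, uniformly in $s\in I_0$ (in $s\in I$ for a continuous control),*
$$G(z)=e(s,t)+\dot p(s)\xi+o(|z-\hat z(s)|),\qquad |\xi|\le C|z-\hat z(s)|.\tag{13}$$

*Proof.* Let
$$S(t,x)=p(t)(x-\hat x(t))+\int_{\hat t_0}^t(p\dot{\hat x}-\hat H)\,ds.$$
Then $R=\lambda L-S_t-S_xf$, and $R(\hat z(t))=0$ almost everywhere. So (12) holds with $\rho$ equal to the increment of $h(q)+S(t_1,x_1)-S(t_0,x_0)$ from $\hat q$. The transversality conditions say that this function has zero derivative at $\hat q$.

Since $\hat x$ and $p$ are Lipschitz, the first order Taylor formula and (3)–(5) give
$$H(z,p(t))=\hat H(s)+\dot{\hat H}(s)(t-s)-\dot p(s)(x-\hat x(s))+(p(t)-p(s))\dot{\hat x}(s)+o(|z-\hat z(s)|).$$
The remainder is uniform because $\Gamma$ is compact. This is (13). $\square$

In Theorem 1, (c) clearly implies (b). The theorem of [1], applied to the tangent problem, shows that (b) implies (a).

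Assume (a). Since $\dot\gamma$ is uniformly continuous and $\sigma$ is antisymmetric, $e(s,t)=o(|t-s|)$ and $\dot p(s)-\dot p(t)=o(1)$ as $t-s\to0$. Taking in (13) a point $\hat z(s)$ nearest to $z$, we get $R=o(d)$. Lemma 1 gives functions
$$\Phi\ge-R+d^2\ \text{ on }V,\qquad \varphi\ge-\rho+|q-\hat q|^2\ \text{ on }W,$$
which vanish with their derivatives on $\Gamma$ and at $\hat q$ respectively. Choose $c\in\mathbb R^{m+1}$ with $\lambda c=1$, taking $c=(1/\lambda_0,0,\dots,0)$ if $\lambda_0>0$. Put $\tilde L=L+c\Phi$ and $\tilde l=l+c\varphi$.

If a process is admissible in the new problem and $\tilde B_0\le\hat B_0$, then (1), (2) and (12) give
$$0\ge\lambda(\tilde B-\hat B)\ge\int_{t_0}^{t_1}d(z(t))^2\,dt+|q-\hat q|^2 .$$
It therefore coincides with the given process. $\square$

## 3. Proof of Theorem 2

For a discontinuous control, $R$ can be negative and of order $|\xi|$ near $\Gamma$. No tangent correction can then make it nonnegative, and we have to estimate its integral.

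Let $M\ge1$ be a Lipschitz constant of $\gamma$. For a rearrangement $\pi$ of $[a,b]$ put
$$\|\pi\|=\int_a^b|\pi t-t|\,dt,\qquad Y_\pi(t)=\int_a^t(\dot\gamma(\pi s)-\dot\gamma(s))\,ds,\qquad K(\pi)=A(\mathrm{id})-A(\pi).$$
Denote the $x$- and $p$-components of $Y_\pi$ by $y_\pi$ and $\eta_\pi$. Its $t$-component is zero. As $\pi$ preserves measure, $Y_\pi(t)=\int_a^b\dot\gamma(\pi s)(1_{s<t}-1_{\pi s<t})\,ds$. Hence
$$Y_\pi(a)=Y_\pi(b)=0,\qquad\int_a^b|Y_\pi|\,dt\le M\|\pi\|.\tag{14}$$
We have $2A(\pi)=\int_a^b\sigma(\gamma-\gamma(a)+Y_\pi,\dot\gamma+\dot Y_\pi)\,dt$. Integrating by parts and using the invariance of measure again, we obtain
$$K(\pi)=\int_a^b\Big(\sigma(\dot Y_\pi,\gamma)+\tfrac12\sigma(\dot Y_\pi,Y_\pi)\Big)dt=\int_a^b\big(e(\pi t,t)+\dot\eta_\pi y_\pi\big)\,dt.\tag{15}$$

**Proof of (a).** The conclusion is the same for all tangent problems, so we may assume $\Gamma$-optimality in the given one.

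Conditions (1)–(7) come from the change of time used in [1]. For $\tau\in C^1(I)$ vanishing at both ends, replace $f$ and $L$ by $(1+\dot\tau)f(t+\tau,x,u)$ and $(1+\dot\tau)L(t+\tau,x,u)$. Then $B$ becomes a $C^1$ function of $(x(\hat t_0),u,\tau)$, with $u\in L_\infty$. Points near $(\hat x(\hat t_0),\hat u,0)$ represent processes lying near $\Gamma$. The Lagrange rule and regularity give $\lambda$ with $\lambda_0=1$, (1), (2) and $\lambda B'=0$. Define $p$ by (4) and (7). Then
$$\lambda B'(\bar x_0,\bar u,\bar\tau)=(\hat h_{x_0}-p(\hat t_0))\bar x_0-\int_I(\hat H_u\bar u+\hat H_t\bar\tau+\hat H\dot{\bar\tau})\,dt,$$
which yields (6), (3) and (5).

We claim that, uniformly as $b-a\to0$,
$$K(\pi)\ge-o(1)\|\pi\|.\tag{16}$$
Otherwise there are $\varepsilon>0$ and a sequence of rearrangements with $b-a\to0$ and $K(\pi)<-\varepsilon\|\pi\|$. In particular $\|\pi\|>0$. Let $u_\pi=\hat u\circ\pi$ on $[a,b]$ and $u_\pi=\hat u$ elsewhere. Solve the state equation with this control and the initial value $\hat x(\hat t_0)$. On $[a,b]$,
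$$|z(t)-\hat z(\pi t)|+|\dot\xi-\dot y_\pi|\le C(|\pi t-t|+|\xi|),$$
and the right side tends to zero uniformly. By (14) and Gronwall's inequality,
$$\max_{[a,b]}|\xi-y_\pi|+\int_a^b|z(t)-\hat z(\pi t)|\,dt+\max_{[b,\hat t_1]}|\xi|\le C\|\pi\|.$$
Since $\hat L\circ\pi$ and $\hat L$ have the same integral over $[a,b]$, it follows that $B-\hat B=O(\|\pi\|)$. Apply (13) with $s=\pi t$ on $[a,b]$ and with $s=t$ elsewhere. Together with (12) and (15), this gives
$$\lambda(B-\hat B)=K(\pi)+o(\|\pi\|).$$

It remains to restore the constraints. Choose a finite dimensional subspace of $\mathbb R^n\times L_\infty$ on which the derivative of the active constraints is invertible. For small $v$ in this subspace, let $F_\pi(v)$ and $F(v)$ be the values of $B$ at $(\hat x(\hat t_0),u_\pi)+v$ and $(\hat x(\hat t_0),\hat u)+v$. The two controls differ only on $[a,b]$, and all these processes stay in one compact subset of $V$. So $F_\pi\to F$ in $C^1$ near $0$.

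By the inverse function theorem there is $v=O(\|\pi\|)$ for which the active constraint components of $F_\pi(v)$ vanish. The inactive constraints remain satisfied. Since $\lambda F'(0)=0$, the resulting admissible processes have
$$B_0-\hat B_0=\lambda(F_\pi(v)-\hat B)=K(\pi)+o(\|\pi\|)<0.$$
Their distance from $\Gamma$ tends to zero uniformly. This contradiction proves (16).

Condition (11) follows because $\|\pi\|\le(b-a)^2$. If $\pi$ interchanges $[a,c]$ and $[c,b]$, then (16) reads
$$\sigma(\gamma(c)-\gamma(a),\gamma(b)-\gamma(c))\ge-o(1)(c-a)(b-c).$$
Divide by $c-a$ and let $c\downarrow a=s$, or divide by $b-c$ and let $c\uparrow b=s$. This gives (10).

**Proof of (b).** Put $w(z)=1+|f(z)|$, so that $|\dot\xi|\le Mw$ along every solution of the state equation.

*Step 1: a first change of the cost.* By (10) and (13), $G\ge-M|\xi|-o(d)$. Apply Lemma 1 to the function equal to $d^2w-M|\xi|-G$ for $t\in I$ and to zero elsewhere in $V$. Adding the resulting $\Phi$ to $L_0$ adds it to $G$ and $R$, and does not change $\gamma$. We may therefore assume that
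$$G\ge d^2w-M|\xi|,\qquad R\ge d^2w-2M|\xi|.\tag{17}$$
In particular $G(t,\hat x(t),u)\ge0$, which is the full maximum condition. This step uses neither (11) nor (S).

*Step 2: an estimate on short intervals.* Fix $t_*\in I$. We prove that there is a constant $C_1$ with the following property. For every $\theta\in(0,1)$ there are $\delta>0$ and an interval $O\ni t_*$, open in $I$, such that
$$\int_a^bR\,dt\ge-2\theta\int_a^b|\xi|\,dt-C_1\theta T^2-C_1\Xi\mu\tag{18}$$
for every solution of the state equation on $[a,b]\subset O$ with $\Xi\le\delta$. Here
$$T=b-a,\qquad\Xi=\max_{[a,b]}|\xi|,\qquad\mu=|\xi(a)|+|\xi(b)|.$$
The constants $C$ below may depend on $t_*$, but not on $\theta$, $[a,b]$ or the solution.

Let $Z(z)=(1,f,-H_t,-H_x)$, evaluated at $(z,p(t))$. Thus $\dot\gamma=Z(\hat z)$ on $I_0$. Write $U(t_*)=\{u_1,\dots,u_N\}$ and $Z_\alpha=Z(t_*,\hat x(t_*),u_\alpha)$. Choose disjoint closed balls $U_\alpha$ centred at $u_\alpha$, an interval $O$ and $\delta>0$ such that
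$$z\in V\ \text{ and }\ |Z(z)-Z_\alpha|\le\theta\qquad\text{for }t\in O,\ |\xi|\le\delta,\ u\in U_\alpha.$$
By compactness of $\Gamma$ and by (11), we can shrink $O$ so that:

- $\hat u(t)\in\bigcup U_\alpha$ for almost all $t\in O$;
- $d(z)$ has a positive lower bound for $t\in O$, $u\notin\bigcup U_\alpha$;
- $K(\pi)\ge-\theta T^2$ for all rearrangements of intervals $[a,b]\subset O$.

After decreasing $\delta$, (17) gives $c_0>0$ such that $R\ge c_0w$ for $t\in O$, $|\xi|\le\delta$, $u\notin\bigcup U_\alpha$. Further shrinking of $O$ and $\delta$ preserves this $c_0$.

Put $E_\alpha(t)=\min_{u\in U_\alpha}G(t,\hat x(t),u)\ge0$. For fixed $u$, the derivative of $G(t,\hat x(t),u)$ is $\sigma(Z(t,\hat x(t),u),\dot\gamma(t))$. Hence, for $s,t\in O$,
$$E_\alpha(t)-E_\alpha(s)=\sigma(Z_\alpha,\gamma(t)-\gamma(s))+O(\theta|t-s|).\tag{19}$$

Define labels $i(t)$ and $j(t)$ by $\hat u(t)\in U_{i(t)}$ and $u(t)\in U_{j(t)}$. On the set $\Delta\subset[a,b]$ where $u(t)$ belongs to none of the balls, put $j=i$. Note that $E_{i(t)}(t)=0$ almost everywhere. Let
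$$\beta=\int_\Delta w\,dt,\qquad\nu=\mu+\theta T+\beta,\qquad Y(t)=\int_a^t(Z_{j(s)}-Z_{i(s)})\,ds,\qquad\bar Y=\max|Y|,$$
and let $y,\eta$ be the $x$- and $p$-components of $Y$. The mean value theorem in $x$ gives
$$R\ge E_{j(t)}(t)+\dot\eta\,\xi-2\theta|\xi|+c_0w1_\Delta.\tag{20}$$
The function $\xi-y$ starts at $\xi(a)$ and has total variation at most $2\theta T+M\beta$. This, with an integration by parts, gives
$$|y(b)|\le C\nu,\qquad\Big|\int_a^b\dot\eta\,(\xi-y)\,dt\Big|\le C\bar Y\nu.\tag{21}$$

By (S), any numbers $c_\alpha$ with zero sum satisfy $\sum|c_\alpha|\le C|\sum c_\alpha f(t_*,\hat x(t_*),u_\alpha)|$. Consequently $|Y|\le C|y|$, and
$$\bar Y\le C\min(T,\ \Xi+\theta T+\beta).\tag{22}$$
For the same reason the numbers $c_\alpha=|\{j=\alpha\}|-|\{i=\alpha\}|$ satisfy $\sum|c_\alpha|\le C|y(b)|$.

We now turn $j$ into a rearrangement of $i$ by cancelling part of the variation. In the complete directed graph on $\{1,\dots,N\}$, give the edge $\alpha\to\alpha'$ the weight $|\{i=\alpha,\ j=\alpha'\}|$. Repeatedly subtract the minimal weight along a directed cycle of positive edges, until no such cycle remains. The net inflow at $\alpha$ is still $c_\alpha$. The vertices can now be ordered so that all positive edges go forward. Summing over an initial segment of this order shows that every remaining weight is at most $\sum|c_\alpha|$.

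In each set $\{i=\alpha,\ j=\alpha'\}$, $\alpha\ne\alpha'$, choose a subset whose measure is the remaining weight. Put $j'=i$ on these subsets and $j'=j$ elsewhere. Then $j'$ and $i$ take each value on sets of equal measure. Hence $j'=i\circ\pi$ almost everywhere for some rearrangement $\pi$.

Define $Y',y',\eta'$ from $j'$ as above. Then $Y'(b)=0$, and the total variation of $Y-Y'$ is at most $C|y(b)|\le C\min(\nu,\bar Y)$. Therefore
$$E_{j(t)}(t)\ge E_{j'(t)}(t),\qquad\int_a^b(\dot\eta y-\dot\eta'y')\,dt=\int_a^b\big((\dot\eta-\dot\eta')y-\eta'(\dot y-\dot y')\big)dt=O(\bar Y\nu).\tag{23}$$
Since $E_{j'(t)}(\pi t)=0$, (19) gives $E_{j'(t)}(t)=e(\pi t,t)+O(\theta T)$. Also $|\dot Y'-\dot Y_\pi|\le2\theta$. By (15),
$$\int_a^b\big(E_{j'(t)}(t)+\dot\eta'y'\big)dt=K(\pi)+O(\theta T^2)\ge-C\theta T^2.\tag{24}$$
Combining (20), (21), (23) and (24), we get
$$\int_a^bR\,dt\ge c_0\beta-2\theta\int_a^b|\xi|\,dt-C\theta T^2-C\bar Y\nu.$$
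By (22) and $\mu\le2\Xi\le2\delta$,
$$\bar Y\nu\le C(\Xi+\theta T+\beta)\mu+CT(\theta T+\beta)\le C\big(\Xi\mu+\theta T^2+(T+\delta)\beta\big).$$
If $O$ and $\delta$ are small enough, $c_0\beta$ absorbs the last term. This proves (18).

*Step 3: removal of the term $\theta T^2$.* We show that for every $t_*$ and $\varepsilon>0$ there are $O,\delta,C$ such that
$$\int_a^b(R+\varepsilon w|\xi|)\,dt\ge-C\big(|\xi(a)|^2+|\xi(b)|^2\big)\tag{25}$$
whenever $[a,b]\subset O$ and $|\xi|\le\delta$ on $[a,b]$.

We have $\Xi^2\le\mu^2+2M\int_a^bw|\xi|\,dt$. For $\theta\le\varepsilon/8$, Young's inequality and (18) therefore give
$$\int_a^b\Big(R+\frac\varepsilon2w|\xi|\Big)dt\ge-C_2\big(|\xi(a)|^2+|\xi(b)|^2\big)-C_1\theta T^2,\tag{26}$$
where $C_2$ depends on $\varepsilon$ but not on $\theta$. Put $\kappa=\varepsilon/(32C_2)$, and fix $\theta$ so small that also $C_1\theta\le\varepsilon\kappa/4$.

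Let $\zeta>0$ and $a_0=a$. Given $a_j<b$, let $a_{j+1}$ be the largest $t\le b$ with
$$\int_{a_j}^t(|\xi|+\zeta)\,ds\ge\kappa(t-a_j)^2.$$
Every step except the last has length at least $\zeta/\kappa$, so $b$ is reached in finitely many steps. If $a_{j+1}<b$, equality holds there, and comparison of derivatives gives $|\xi(a_{j+1})|\le2\kappa(a_{j+1}-a_j)$. Thus
$$|\xi(a_{j+1})|^2\le4\kappa\int_{a_j}^{a_{j+1}}(|\xi|+\zeta)\,ds.$$
Add the inequalities (26) for the intervals $[a_j,a_{j+1}]$. The terms at the interior division points and the terms containing $T^2$ total at most
$$(8\kappa C_2+C_1\theta/\kappa)\int_a^b(|\xi|+\zeta)\,dt\le\frac\varepsilon2\int_a^b(|\xi|+\zeta)\,dt.$$
Letting $\zeta\to0$, we obtain (25).

*Step 4: gluing.* Let $\chi\ge0$ be Lipschitz on $[a,b]$, and suppose that (25) holds on all intervals contained in its support. Apply (25) to the components of $\{\chi>c\}$ and integrate over $c>0$. The coarea formula gives
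$$\int_a^b\chi(R+\varepsilon w|\xi|)\,dt\ge-2C\int_a^b|\dot\chi||\xi|^2dt-C\chi(a)|\xi(a)|^2-C\chi(b)|\xi(b)|^2.\tag{27}$$

First sum (27) over a finite smooth partition of unity on $I$ subordinate to the intervals $O$. For small $\delta$, the integral terms on the right total at most $\varepsilon\int|\xi|\,dt$ in absolute value. Since $\varepsilon$ is arbitrary, (25) holds with $O=I$. From now on let $\delta_j,C_j$, $j\ge1$, denote its constants for $\varepsilon=2^{-j}$, with $C_j$ increasing.

Next we glue different sizes of $\xi$. Choose numbers $s_j\downarrow0$ and smooth nonincreasing functions $\psi_j$, equal to $1$ on $[0,s_{j+1}]$ and to $0$ on $[s_j,\infty)$, such that
$$s_j\le\delta_j,\qquad C_js_j\le2^{-j},\qquad C_j\,s|\psi_j'(s)|\le2^{-j}.$$
This can be done inductively because $\int_0ds/s$ diverges. Apply (27) on $I$ with $\chi_j=(\psi_j-\psi_{j+1})(|\xi|)$. We get
$$\int_I\chi_jR\,dt\ge-\int_I\omega_j(|\xi|)w\,dt-\omega_j(|\xi(\hat t_0)|)-\omega_j(|\xi(\hat t_1)|),$$
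where $\omega_j(s)=3M2^{-j}s$ on $[s_{j+2},s_j]$ and $\omega_j=0$ elsewhere.

Where $\xi\ne0$ we have $\sum\chi_j=\psi_1(|\xi|)$. By (17), $R\ge0$ where $\xi=0$, and $R\ge-2M|\xi|$ in general. Put $\omega(s)=\sum_j\omega_j(s)+2Ms\,1_{s\ge s_2}$. This function is locally bounded, it is $o(s)$ as $s\to0$, and it does not depend on the process. Summation gives
$$\int_I\big(R+\omega(|\xi|)w\big)dt+\omega(|\xi(\hat t_0)|)+\omega(|\xi(\hat t_1)|)\ge0\tag{28}$$
for every process satisfying the state equation.

*Step 5: the second change of the cost.* Since $|\xi|\le Cd$, Lemma 1 applies to $\omega(|\xi|)w$, extended by zero for $t\notin I$. It also applies at $\hat q$ to the endpoint function $\omega(|\xi(\hat t_0)|)+\omega(|\xi(\hat t_1)|)-\rho$. Add the two resulting functions to $L_0$ and $l_0$. By (1), (2), (12) and (28), every admissible process satisfies
$$\tilde B_0-\hat B_0\ge\lambda(\tilde B-\hat B)\ge\int_Id(z(t))^2dt.$$
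If the last integral vanishes, then $x=\hat x$ and $u(t)\in U(t)$ almost everywhere. The state equation and (S) then give $u=\hat u$.

**Proof of (c).** Condition (11) was used only for the lower bound in (24). If $N\le2$, the function $Y'$ takes values on a line and vanishes at $a$ and $b$. So $\int\dot\eta'y'\,dt=0$, and the left side of (24) is nonnegative without (11).

Suppose that $\hat u$ has one-sided limits. Given $\varepsilon>0$, divide $I$ into finitely many intervals inside which $\dot\gamma$ oscillates by less than $\varepsilon$. If $s,t$ lie in the same interval, then $e(s,t)=O(\varepsilon|t-s|)$. If they lie in adjacent intervals with common end $c$, then
$$e(s,t)=|t-c|\,\sigma(\dot\gamma(c-),\dot\gamma(c+))+O(\varepsilon|t-s|).$$
Both implications follow. $\square$

## 4. Application to the simplest problem of the calculus of variations

Let $L$ now be a scalar $C^1$ function, and consider
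$$\int_IL(t,x,\dot x)\,dt\to\inf$$
over Lipschitz functions $x:I\to\mathbb R^n$ with given end values. Here $f=u$, every process is regular, $p=\hat L_{\dot x}$, and $\hat H=\hat L_{\dot x}\dot{\hat x}-\hat L$. Conditions (1)–(7) reduce to the Euler and DuBois-Reymond equations
$$\frac d{dt}\hat L_{\dot x}=\hat L_x,\qquad\frac d{dt}\big(\hat L_{\dot x}\dot{\hat x}-\hat L\big)=-\hat L_t.\tag{29}$$
They are understood in the sense of distributions, so they include both Weierstrass–Erdmann corner conditions.

The correction of $l_0$ in Theorem 2 vanishes on admissible functions, so only the Lagrangian has to be changed. Hypothesis (S) is automatic when every $U(t)$ has at most two points. We have proved the following.

**Theorem 3.** *Suppose that $\dot{\hat x}$ has one-sided limits everywhere. Then $\hat x$ is a global minimizer for some tangent $C^1$ Lagrangian if and only if* (29) *holds and, at every corner,*
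$$\hat L_t^-+\hat L_x^-\,\dot{\hat x}^+\ \ge\ \hat L_t^++\hat L_x^+\,\dot{\hat x}^-,$$
*where $\pm$ denote one-sided limits. In particular, for $\hat x\in C^1$ the two equations* (29) *form a complete list.*

We finish with examples showing the role of the assumptions.

*Smoothness of the tangent Lagrangian.* For an integer $j\ge2$ take
$$L=-\frac{\dot x^{2j}}{2j}-x,\qquad\hat x(t)=\frac{2j-1}{2j}\,|t|^{2j/(2j-1)},\qquad I=[-1,1].$$
Then $p=-t$ and $\hat H=0$, so (29) holds. Suppose that $\hat x$ is a weak minimizer for a tangent Lagrangian $\tilde L\in C^{1,\alpha}$. The Weierstrass condition then holds for slopes uniformly close to $\dot{\hat x}(t)$. For small $t$ and the slope $0$ it gives
$$0\le\tilde L(t,\hat x(t),0)=-\hat x(t)+O(|t|^{1+\alpha}).$$
Hence $\alpha\le1/(2j-1)$.

*A family of chattering extremals.* Let $v_1,\dots,v_N\in\mathbb R^n$ be distinct and nonzero, with nonzero sum. Let $a_1,\dots,a_N$ be covectors, and put $v_0=0$, $a_0=0$. On $I=[0,1]$ take, for all large $j$,
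$$\tau_j=2^{-j^2},\qquad J_j=[2^{-j},\,2^{-j}+N\tau_j],$$
and divide each $J_j$ into $N$ equal parts. Let $\hat x$ and $p$ vanish at $0$. Let $(\dot{\hat x},\dot p)=(v_i,a_i)$ on the $i$-th part of every $J_j$, and $(\dot{\hat x},\dot p)=0$ elsewhere.

Choose linear maps $M_i$ with $M_iv_i=a_i$ for $i\ge1$, and $M_0\sum v_i=\sum a_i$. On the $i$-th part of $J_j$, the functions $p-M_i\hat x$ and $pv_i-a_i\hat x$ are constants of size $O(\tau_j)$. Using disjoint bumps of width comparable to $2^{-j}$, we find $C^\infty$ functions $b_i(t)$ and $c_i(t)$ equal to these respective constants near $J_j$. Put $b_0=0$ and $c_0=0$, and note that $p=M_0\hat x$ outside the intervals $J_j$. Take $L\in C^\infty$ such that
$$L(t,x,v)=(b_i(t)+M_ix)(v-v_i)+a_ix+c_i(t)\qquad\text{for $v$ near }v_i,\quad 0\le i\le N.$$
Then $\hat L=p\dot{\hat x}$, $\hat L_{\dot x}=p$, $\hat L_x=\dot p$ and $\hat L_t=0$. So (29) holds with $\hat H=0$.

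The symplectic products of the values of $\dot\gamma$ are $D_{ii'}=a_iv_{i'}-a_{i'}v_i$, and they vanish when one index is $0$. Suppose that an interval meets at least two of the $J_j$, and let $j$ be the least index among them. Its length is at least $2^{-j-2}$, while on it $e=O(\tau_j)$ and $A=O(\tau_j^2)$. Such intervals cannot violate (10) or (11), so it suffices to examine one $J_j$.

Condition (10) is thus equivalent to
$$\sum_{i<\alpha\le i'}D_{i\alpha}\ge0,\qquad\sum_{i\le\alpha<i'}D_{\alpha i'}\ge0\qquad(1\le i<i'\le N).\tag{30}$$
For a permutation $\varsigma$ of $1,\dots,N$ put $D(\varsigma)=\sum_{i<i'}D_{\varsigma(i)\varsigma(i')}$. Then (30) says that $D(\mathrm{id})$ cannot be increased by moving a single index.

Condition (11) is equivalent to
$$D(\varsigma)\le D(\mathrm{id})\qquad\text{for all permutations }\varsigma.\tag{31}$$
Indeed, permuting the parts of $J_j$ gives $2A=\tau_j^2D(\varsigma)$, so (11) implies (31). For the converse, extend $\pi$ by the identity so that its interval contains $J_j$. By (15) this does not change $K(\pi)$. Choose independently one uniformly distributed point in the preimage of each part of $J_j$, and let $\varsigma$ be the order in which these points occur. Then $2A(\pi)$ is the mean value of $\tau_j^2D(\varsigma)$, and (31) gives $A(\pi)\le A(\mathrm{id})$.

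Now let $n=N$ and let $v_i$ be the standard basis. Then (S) holds, and every antisymmetric matrix $D$ can be obtained. Since (31) implies (30), Theorem 2 shows that $\hat x$ is a minimizer for a tangent Lagrangian exactly when (31) holds. Maximizing $D(\varsigma)$ is the linear ordering problem, which contains the NP-hard feedback arc set problem [12].

For example, take $N=4$, $D_{12}=D_{34}=1$, $D_{14}=-1$, and let the other entries above the diagonal be zero. Then (30) holds. But $D(\mathrm{id})=1$, while the order $3,4,1,2$ gives $3$. By Step 1 of section 3, there is a tangent Lagrangian for which $\hat x$ satisfies the full maximum principle, although (11) fails.

Finally take $n=1$, $N=2$, $(v_1,v_2)=(2,-1)$ and $(a_1,a_2)=(-1,0)$. Then $D_{12}=1$, so (10) and (11) hold. Hypothesis (S) fails only at $t=0$, where $U(0)=\{-1,0,2\}$. On one $J_j$ replace $\hat x$ by the function which has slope $2$ for time $\tau_j/2$ and is constant afterwards. The end values are preserved. With $t_j=2^{-j}$, on $J_j$ we have
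$$L(t,x,v)-p(t_j)v=\begin{cases}\hat x(t_j)-x,&v=2,\\ \tau_j,&v=-1,\\ 0,&v=0.\end{cases}$$
So the replacement lowers the integral by $\tau_j^2/4$. The new arc stays within $O(\tau_j)$ of $\Gamma$. Passing to a tangent Lagrangian therefore alters this gain only by $o(\tau_j^2)$.

These examples prove our last statement.

**Theorem 4.** (a) *For no $\alpha>0$ can the tangent Lagrangian in Theorem 3 always be chosen in $C^{1,\alpha}$, even when $L$ is a polynomial and $\hat x\in C^1$.*

(b) *For every antisymmetric $n\times n$ matrix $D$ there are a $C^\infty$ Lagrangian and a Lipschitz solution $\hat x$ of* (29) *satisfying* (S), *such that $\hat x$ is a minimizer for some tangent Lagrangian if and only if* (31) *holds. Condition* (11) *does not follow from the maximum principle.*

(c) *There is a scalar Lipschitz solution of* (29), *with at most three limit slopes at every point, which satisfies* (10) *and* (11) *but is not $\Gamma$-optimal for any tangent Lagrangian.*
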